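# Dimension and Rigidity of Sufficient Features in Conditional Diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The universality theorem of Ishtiaque, Haque, Alam and Jahara for Gaussian-mixture reverse kernels assumes that step $t$ depends on the context and the noisy state only through a feature of dimension $d_t$. We determine which dimensions are possible under Gaussian noising. Let the target on $\mathbb R^D$ have $k$ identifiable context parameters and a maximal Gaussian factor of dimension $\gamma$. Continuous sufficient features then satisfy $d_t\ge\max(D,k)$ and $d_t+d_u\ge 2D+k-\gamma$ for all $t\ne u$, and for $\gamma<D$ there is no other constraint. With a connected context space, attaining $d_t=D$ at $D+1$ steps forces a Gaussian location model, and $D$ steps do not. For class labels and additive features the threshold is $2D+2$ steps for almost every noise schedule, and we characterize the exceptional schedules arithmetically. Undersized features incur a stepwise KL error, for which we find the optimal exponent.

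## 1 Introduction

A sufficient statistic compresses data without loss. Classical theory shows that such compression is rare: under regularity conditions, sufficient statistics of bounded dimension exist only for exponential families [2, 3]. This paper develops a corresponding theory for the reverse kernels of a conditional diffusion model.

Ishtiaque, Haque, Alam and Jahara [1] model each reverse kernel by a mixture of fixed Gaussian components. The context $c$ and the noisy state $x_t\in\mathbb R^D$ enter only through the logits, which are functions of a feature $\phi_t(c,x_t)\in\mathbb R^{d_t}$. They assume that the true kernel factors through this feature, and the exponent of their network approximation rate is inversely proportional to $d_t$. In their worked example, a Gaussian target with mean $c$, the feature is a linear combination of $x_t$ and $c$. The context then costs no dimension at any step.

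We ask how much of this compression survives for other targets. At any single step, many targets absorb the whole context into the state. The obstruction arises between steps. If the target has no Gaussian factor and the context has $k$ identifiable parameters, then

$$(d_t-D)+(d_u-D)\ \ge\ k\qquad\text{for all } t\ne u .$$

Two contexts can share a reverse kernel at noise level $s$ only if their targets differ by an exponential tilt $\theta$ combined with the shift $s\theta$. Sharing kernels at several levels therefore gives the target a tilt–shift symmetry, and these symmetries can be classified.

We obtain three groups of results.

1. We describe the attainable dimension vectors $(d_1,\dots,d_T)$ (Theorem 3.1) and compute the least local dimension for a given target (Proposition 3.4).
2. We bound the KL error of features that are too small, with the optimal exponent (Theorem 3.5).
3. We find exactly when full compression forces a Gaussian location model (Theorems 4.4 and 4.5).

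For class labels the third answer is arithmetic. Take the Ornstein–Uhlenbeck (OU) chain of [1], with contraction $\rho$ and at least $(D+1)^2$ steps. Additive features force a Gaussian location model exactly when $\rho^2+\rho^{-2}$ is irrational if $D=1$, and exactly when $\rho^4+\rho^{-4}$ is irrational if $D\ge2$.

**Scope of the result.** We treat isotropic Gaussian noising, whereas [1] allows other forward kernels. As in the example of [1], features need not have compact range. The arithmetic statements concern exact sufficiency. Our KL bounds concern the stepwise error, and hence the path-space error. They do not bound the error of the output marginal. The thresholds $D+1$ and $2D+2$ are sharp, but we do not claim that $(D+1)^2$ is sharp for $D\ge2$.

**Relation to prior work.** Three lines of work are close. First, in diffusion theory, feature sufficiency is a hypothesis of [1], verified there for the Gaussian example. Oko et al. [4] study approximately sufficient encodings of the context alone. Karczewski et al. [5] use the fact that denoising posteriors form an exponential family. We know of no earlier lower bound or classification for the joint compression of context and state across steps.

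Second, in statistics, Barankin and Katz [6] computed minimal sufficient dimensions by a rank condition, and Proposition 3.4(i) follows their method. Ferguson [7] classified the one-parameter exponential families that are location families. Ferrante and Runggaldier [8] showed that finite-dimensional filters require exponential-family structure. Here each reverse kernel is already an exponential family in $x_t$, and the question is whether the context can be absorbed into that family at several noise levels.

Third, some of our tools are classical. Identity (2.2) is the Galilean invariance of the heat equation. On the line, densities for which a tilt equals a translate are Gaussian times periodic, as is known from the lognormal moment problem [9]. Proposition 2.5 is a multivariate form of this fact, in the spirit of Riemann's relations for theta functions. The covering argument in Theorem 3.5 is the usual one for Lipschitz widths [10].

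**Organization.** §2 reduces equality of reverse kernels to tilt–shift symmetry. §3 treats dimensions and KL bounds, §4 contains the rigidity theorem, and §5 concludes. Appendix A holds the longer proofs, and Appendix B revisits the OU example.

## 2 Reverse kernels and sufficient features

### 2.1 Forward and reverse kernels

Let $\mathcal C$ be a metric space of contexts, and let $\pi_c$ be the target density on $\mathbb R^D$. Sets of labels carry the discrete metric. The following assumption holds throughout.

**Assumption 2.1 (Target and noising).** The map $(c,y)\mapsto\pi_c(y)$ is continuous and strictly positive. The forward chain is $X_t=\rho_tX_{t-1}+\sigma_t\xi_t$ for $1\le t\le T$, with $\rho_t,\sigma_t>0$ and independent standard Gaussian vectors $\xi_t$.

Dividing $X_t$ by $\rho_1\cdots\rho_t$ changes neither feature dimensions nor KL errors. We therefore take $X_t=X_{t-1}+\sqrt{h_t}\,\xi_t$ with $h_t>0$. Step $t$ generates $X_{t-1}$, whose *noise level* is

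$$s_t:=h_1+\dots+h_{t-1},\qquad 0=s_1<s_2<\dots<s_T .$$

The OU chain has $\rho_t=\rho\in(0,1)$ and $\sigma_t^2=1-\rho^2$, which gives $1+s_t=\rho^{-2(t-1)}$.

Let $P_s$ denote convolution with $\mathcal N(0,sI)$. By Bayes' rule, the true reverse kernel is

$$r_t(y\mid c,x)\ \propto\ (P_{s_t}\pi_c)(y)\,e^{-|x-y|^2/(2h_t)}. \tag{2.1}$$

Here and below, $\propto$ means equality up to a positive factor independent of $y$.

**Definition 2.2 (Sufficient feature).** An $\mathbb R^d$-valued map $\phi$ on a subset of $\mathcal C\times\mathbb R^D$ is *sufficient at step $t$* if

$$\phi(c,x)=\phi(c',x')\ \Longrightarrow\ r_t(\cdot\mid c,x)=r_t(\cdot\mid c',x').$$

It is a feature *near $c_0$* if its domain is a neighborhood of $(c_0,0)$. It is *additive* if $\phi(c,x)=x+e(c)$ on all of $\mathcal C\times\mathbb R^D$, for some map $e$.

**Remark 2.3 (Regularity).** Some regularity is needed, since a Borel isomorphism encodes $(c,x)$ in one real number. In [1] the feature is measurable, sufficiency holds almost everywhere, and the log-odds are smooth in the feature. We first treat continuous features, and cover that formulation in §3.3.

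### 2.2 When two reverse kernels coincide

For $g=(\alpha,\beta)\in\mathbb R^D\times\mathbb R^D$, define the tilt–shift

$$(U_g\pi)(y):=e^{\alpha\cdot y}\,\pi(y-\beta).$$

Then $U_gU_{g'}\pi\propto U_{g+g'}\pi$. We say that $\pi$ and $\pi'$ *collide at level $s$* if $\pi'\propto U_{\theta,s\theta}\pi$ for some $\theta\in\mathbb R^D$.

**Lemma 2.4 (Collisions).** One has $r_t(\cdot\mid c,x)=r_t(\cdot\mid c',x')$ if and only if

$$\pi_{c'}\propto U_{\theta,s_t\theta}\,\pi_c,\qquad \theta=(x-x')/h_t .$$

*Proof.* By (2.1), the kernels agree if and only if $P_{s_t}\pi_{c'}\propto e^{\theta\cdot y}P_{s_t}\pi_c$. Completing the square gives

$$P_s(U_{\theta,s\theta}\pi)(y)=e^{s|\theta|^2/2}\,e^{\theta\cdot y}\,(P_s\pi)(y). \tag{2.2}$$

This proves the "if" direction. Conversely, if the kernels agree, (2.2) and Tonelli's theorem show that $U_{\theta,s_t\theta}\pi_c$ is integrable. The claim follows because $P_{s_t}$ is injective on $L^1$ and the densities are continuous. ∎

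### 2.3 Tilt–shift symmetries

The symmetry group of a density is $H(\pi):=\{g:U_g\pi\propto\pi\}$. Thus $(\alpha,\beta)\in H(\pi)$ if and only if

$$y\mapsto \log\pi(y+\beta)-\log\pi(y)-\alpha\cdot y\quad\text{is constant.} \tag{2.3}$$

In particular, $H(\pi)$ is unchanged when $\pi$ is translated, and the set $\{(c,g):g\in H(\pi_c)\}$ is closed.

**Proposition 2.5 (Structure of the symmetry group).** Let $\pi$ be a positive continuous probability density. There are a symmetric positive definite matrix $\Sigma$, a closed subgroup $\Gamma\subset\mathbb R^D$ and a continuous additive map $\chi:\Gamma\to\mathbb R$ such that

$$H(\pi)=\{(-\Sigma^{-1}\beta,\beta):\beta\in\Gamma\}$$

and

$$\pi(y+\beta)=\pi(y)\exp\!\big(-y\cdot\Sigma^{-1}\beta-\tfrac12\beta\cdot\Sigma^{-1}\beta+\chi(\beta)\big),\qquad\beta\in\Gamma. \tag{2.4}$$

The proof is in Appendix A.1.

Let $V$ be the largest linear subspace contained in $\Gamma$. By the structure theorem for closed subgroups of $\mathbb R^D$, the group $\Gamma$ is the sum of $V$ and a discrete subgroup of $V^\perp$. We use two consequences:

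- All sufficiently small elements of $\Gamma$ lie in $V$.
- The vectors $\ell$ with $\ell\cdot\Gamma\subset\mathbb Z$ span $V^\perp$.

**Definition 2.6 (Gaussian rank).** The *Gaussian rank* of $\pi$ is $\gamma(\pi):=\dim V$.

This is the dimension of the largest independent Gaussian factor of $\pi$ in any linear coordinates. Indeed, $\chi$ is linear on $V$, so (2.4) with $y\in(\Sigma^{-1}V)^\perp$ splits off a Gaussian factor on $V$. Conversely, every shift along a Gaussian factor satisfies (2.3) for some $\alpha$.

## 3 The dimension of a sufficient feature

In this section $\mathcal C$ is an open subset of $\mathbb R^k$, with $k\ge1$. The identity map is a sufficient feature of dimension $D+k$.

### 3.1 Attainable dimensions

**Theorem 3.1 (Two-step dimension law).** Fix any noise schedule with $T\ge2$.

(i) Suppose that $c\mapsto\pi_c$ is injective, and put $\gamma=\gamma(\pi_{c_0})$. Continuous sufficient features near $c_0$ at steps $t\ne u$ have dimensions satisfying

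$$d_t\ge\max(D,k),\qquad d_t+d_u\ge2D+k-\gamma. \tag{3.1}$$

(ii) Conversely, let $0\le\gamma<D$, and let the integers $d_1,\dots,d_T$ satisfy (3.1) for all $t\neq u$. There is a smooth injective family $(\pi_c)_{c\in\mathbb R^k}$ of Gaussian rank $\gamma$ that has, at every step $t$, a linear sufficient feature $\mathbb R^k\times\mathbb R^D\to\mathbb R^{d_t}$.

*Proof of (i).* We use invariance of domain: a continuous injection from an open subset of $\mathbb R^n$ into $\mathbb R^d$ requires $d\ge n$, and is an open map if $d=n$.

The map $\phi_t(c_0,\cdot)$ is injective by (2.1), and $\phi_t(\cdot,0)$ is injective by Lemma 2.4. This gives the first inequality.

Let $H^\circ$ be the largest subspace in $H(\pi_{c_0})$. It has dimension $\gamma$. Let $F$ be a linear complement of $H^\circ$ in $\mathbb R^{2D}$. We claim that, for some $\delta>0$,

$$|c-c_0|<\delta,\quad g\in H(\pi_c)\cap F,\quad |g|<\delta\quad\Longrightarrow\quad g=0. \tag{3.2}$$

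Otherwise there are $c_j\to c_0$ and nonzero $g_j\in H(\pi_{c_j})\cap F$ with $g_j\to0$. Along a subsequence, $g_j/|g_j|$ converges to a unit vector $e\in F$. For every real $\lambda$, the elements $\lfloor\lambda/|g_j|\rfloor g_j\in H(\pi_{c_j})$ converge to $\lambda e$. By closedness, $\mathbb Re\subset H(\pi_{c_0})$. So $e\in H^\circ$, a contradiction.

Since $s_t\ne s_u$, the linear map

$$J(x,x'):=\Big(\frac{x}{h_t}-\frac{x'}{h_u},\ \frac{s_tx}{h_t}-\frac{s_ux'}{h_u}\Big)$$

is invertible. Consider

$$\Phi(c,x,x'):=\big(\phi_t(c,x),\ \phi_u(c,x')\big)$$

on a small neighborhood of $(c_0,0,0)$ in $\mathbb R^k\times J^{-1}F$. This space has dimension $k+2D-\gamma$.

Suppose that $\Phi(c,x,x')=\Phi(\tilde c,\tilde x,\tilde x')$. Lemma 2.4 expresses $\pi_{\tilde c}$ as a tilt–shift of $\pi_c$ in two ways. The difference of the two tilt–shifts is $J(x-\tilde x,x'-\tilde x')$, which therefore lies in $H(\pi_c)\cap F$. It vanishes by (3.2). Hence $x=\tilde x$ and $x'=\tilde x'$. Lemma 2.4 now gives $\pi_c=\pi_{\tilde c}$, so $c=\tilde c$. Thus $\Phi$ is injective, and $d_t+d_u\ge k+2D-\gamma$. ∎

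Part (ii) is proved in Appendix A.2.

**Corollary 3.2 (Posterior sampling).** Let $X_0$ have a positive continuous density $\mu$. Let the context be $C=AX_0+\xi$, where $A$ is a $k\times D$ matrix of rank $k$ and $\xi$ is independent standard Gaussian noise. Step $1$ has an additive sufficient feature. At every other step, a continuous sufficient feature has dimension at least $D+k-\gamma(\mu)$.

*Proof.* We have $\pi_c\propto e^{A^\top c\cdot y}\pi_0$. So the family is injective, and $x+h_1A^\top c$ is sufficient at step $1$. The functions $\log\pi_c$ and $\log\mu$ differ by a quadratic, so $\gamma(\pi_c)=\gamma(\mu)$ by (2.3). Apply (3.1) with $u=1$ and $d_u=D$. ∎

In this problem the law of $X_0$ given $(c,x_t)$ depends only on the $D$-dimensional vector $A^\top c+x_t/(s_t+h_t)$. Yet if $\gamma(\mu)=0$, the reverse kernels at steps $t\ge2$ admit no compression at all. The extra $k$ dimensions come from requiring $x_t$ to enter only through the feature, as it must when the mixture components are fixed.

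### 3.2 The least dimension for a given target

**Assumption 3.3 (Smooth contexts).** The map $c\mapsto\pi_c$ is $C^1$ from $\mathcal C$ to $L^1(\mathbb R^D)$. The context $C$ has a positive continuous density on $\mathcal C$.

Define

$$N_t(c):=\Big\{v\in\mathbb R^k:\ \frac{\partial_vP_{s_t}\pi_c}{P_{s_t}\pi_c}\text{ is a.e. an affine function of }y\Big\},$$

$$n_t(c):=D+k-\dim N_t(c),\qquad n_t^*:=\max_c n_t(c).$$

**Proposition 3.4 (Least local dimension).** Under Assumption 3.3, the following hold.

(i) The function $n_t$ is locally constant on an open dense set. Wherever it is locally constant, $n_t(c)$ is the least dimension of a continuous sufficient feature near $c$.

(ii) For every $c$,

$$\sum_{t=1}^T\Big(\max_u n_u(c)-n_t(c)\Big)\le D .$$

*Proof.* (i) By (2.1), the map $R:(c,x)\mapsto r_t(\cdot\mid c,x)$ is $C^1$ into $L^1$. Put $p=P_{s_t}\pi_c$. The derivative of $R$ in direction $(v,\xi)$ vanishes exactly when $\partial_vp+h_t^{-1}(\xi\cdot y)p$ is a constant multiple of $p$. Such a $\xi$ exists if and only if $v\in N_t(c)$, and it is then unique. So $dR$ has rank $n_t(c)$. The rank is lower semicontinuous and bounded, hence locally constant on an open dense set.

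Suppose the rank equals $n$ near $c_0$. By duality, choose bounded functions $f_1,\dots,f_n$ such that

$$M(c,x):=\Big(\int f_i(y)\,r_t(y\mid c,x)\,dy\Big)_{i\le n} \tag{3.3}$$

is a submersion at $(c_0,0)$. Nearby, $\ker dR\subset\ker dM$ and the two kernels have equal dimension, so they coincide. In a chart where $M$ is a coordinate projection of a cube, $R$ is therefore constant on the fibers of $M$. Thus $M$ is sufficient.

Moreover, $M$ is injective on an $n$-dimensional slice through $(c_0,0)$. So is $R$, and so is every sufficient feature. Invariance of domain gives minimality.

(ii) Write $\pi=\pi_c$. Define linear maps from $\mathbb R^k\times\mathbb R^D\times\mathbb R$ to tempered distributions by

$$L(s)(v,a,b):=\partial_v\pi-(a\cdot y+b)\pi+s\,a\cdot\nabla\pi .$$

Differentiating the Gaussian kernel gives $(a\cdot y)P_s\pi=P_s[(a\cdot y)\pi-s\,a\cdot\nabla\pi]$. Since $P_s$ is injective on tempered distributions, $\ker L(s_t)$ is isomorphic to $N_t(c)$. Hence $\operatorname{rank}L(s_t)=n_t(c)+1$.

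The family $L(s)=L_0+sL_1$ takes values in a fixed finite-dimensional space, and $\operatorname{rank}L_1\le D$. Put $\nu=\max_u\operatorname{rank}L(s_u)$, and choose a $\nu\times\nu$ minor that is nonzero at a maximizing step. It is a polynomial in $s$ of degree at most $D$. At $s_t$ it vanishes to order at least $\nu-\operatorname{rank}L(s_t)$. Counting zeros proves the claim. ∎

By (ii), the least dimension near a generic context is the same at all but at most $D$ steps, however long the chain. Corollary 3.2 with $k=D$ and $\gamma(\mu)=0$ gives equality in (ii).

### 3.3 Measurable features and explicit error rates

A *softmax model of dimension $d$ and complexity $\Lambda$* consists of a measurable map $\phi:\mathcal C\times\mathbb R^D\to[0,1]^d$, finitely many fixed component densities $\varphi_j$, and $\Lambda$-Lipschitz logits $u_j$ on $[0,1]^d$. Its density and its stepwise error are

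$$\tilde p(y\mid z)=\frac{\sum_je^{u_j(z)}\varphi_j(y)}{\sum_je^{u_j(z)}},\qquad d_{\mathrm{KL},t}=\mathbb E\,\mathrm{KL}\big(r_t(\cdot\mid C,X_t)\,\big\|\,\tilde p(\cdot\mid\phi(C,X_t))\big).$$

The mixtures of [1] have this form once their feature cube is rescaled. Here $\phi$ is not assumed sufficient.

**Theorem 3.5 (Undersized features).** Under Assumption 3.3, fix $t$ and put $n=n_t^*$.

(i) Let $\phi$ be a measurable map into $Z\subset\mathbb R^d$, and suppose that $r_t(\cdot\mid c,x)=\tilde r(\cdot\mid\phi(c,x))$ almost everywhere for some kernel $\tilde r$. Take a sequence of finite cubic grids whose mesh tends to zero and which eventually cover each point of $\mathbb R^D$. If $z\mapsto\tilde r(A\mid z)$ is locally Lipschitz on $Z$ for every cell $A$, then $d\ge n$.

(ii) If $1\le d<n$, every softmax model of dimension $d$ and complexity $\Lambda\ge1$ satisfies

$$d_{\mathrm{KL},t}\ \ge\ \kappa\,\Lambda^{-2d/(n-d)}. \tag{3.4}$$

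The constant $\kappa>0$ does not depend on $\Lambda$, the feature, the components or their number.

(iii) For every pair $1\le d<n$, there is a target for which mixtures of fixed isotropic Gaussians attain (3.4) up to a power of $\log\Lambda$, as $\Lambda\to\infty$.

The proof is in Appendix A.3.

The hypotheses of (i) follow from feature sufficiency and smooth log-odds in [1, Assumptions 3.1(iii) and 3.13], also when the compact feature set is replaced by growing windows. Now apply Theorem 3.1(i) to the features of Proposition 3.4(i), at a context where both ranks are locally constant. It follows that, for injective families satisfying Assumption 3.3, the measurable features of [1] obey (3.1) with $\gamma=\max_c\gamma(\pi_c)$.

## 4 Main rigidity theorem and consequences

We return to a general context space and study the smallest possible dimension, $d_t=D$.

**Definition 4.1 (Gaussian location model).** The target is a *Gaussian location model* if, for some orthogonal decomposition $\mathbb R^D=K\oplus K^\perp$,

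$$\pi_c=\mathcal N(m(c),\Sigma_K)\otimes\mu ,$$

where the covariance $\Sigma_K$ on $K$ and the law $\mu$ on $K^\perp$ do not depend on $c$.

In such a model $\pi_c\propto U_{\theta,s\theta}\pi_{c_0}$ with $\theta=(\Sigma_K+sI)^{-1}(m(c)-m(c_0))$. So any two contexts collide at every level $s\ge0$. By Lemma 2.4, the additive feature $x+h_t\theta$, with $s=s_t$, is sufficient at step $t$.

The converse is governed by the class of rational functions

$$\mathcal R_D:=\Big\{s\mapsto w_0+\sum_{i=1}^D\frac{w_i}{s+v_i}\ :\ w_i\in\mathbb R,\ v_i>0\Big\}.$$

Given a density $\pi$ with data $\Sigma,\Gamma,V$ as in §2.3, let $K(\pi)$ be the span of the eigenvectors of $\Sigma$ that lie in $V$. It depends only on $H(\pi)$, since $H(\pi)$ determines $\Sigma^{-1}$ on $V$.

The space $K(\pi)$ is $\Sigma$-invariant, so the cross term in (2.4) vanishes for $\beta\in K(\pi)$ and $y\perp K(\pi)$. Hence **any family of translates of $\pi$ by vectors in $K(\pi)$ is a Gaussian location model.**

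**Lemma 4.2 (Collisions at several levels).** Let $\pi,\pi'$ be positive continuous densities. Suppose that $\pi'\propto U_{\theta_s,s\theta_s}\pi$ for all $s$ in a nonempty set $S\subset[0,\infty)$. Then there is $m\in\mathbb R^D$ such that the curve $\beta(s):=s(\Sigma+sI)^{-1}m$ has the following properties.

(a) For $s,s'\in S$, one has $\beta(s)=s\theta_s$ and $\beta(s)-\beta(s')\in\Gamma$.

(b) For every $\ell\in\mathbb R^D$, the function $\ell\cdot\beta$ belongs to $\mathcal R_D$.

(c) If $\ell\cdot\beta$ is a constant function for all $\ell$ in a spanning set of $V^\perp$, then $m\in K(\pi)$ and $\pi'=\pi(\cdot-m)$.

*Proof.* The element $(\theta_s-\theta_{s'},\,s\theta_s-s'\theta_{s'})$ lies in $H(\pi)$. By Proposition 2.5, its second component lies in $\Gamma$, and $(\Sigma+sI)\theta_s=(\Sigma+s'I)\theta_{s'}$. Calling this common vector $m$ gives (a).

Decompose $m=\sum_im_i$ along the distinct eigenvalues $v_i$ of $\Sigma$. Then

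$$\beta(s)=m-\sum_i\frac{v_i\,m_i}{s+v_i},$$

which gives (b).

Under the hypothesis of (c), every $m_i$ lies in $V$, hence in $K(\pi)$. So $m$ and $\Sigma\theta_s$ lie in $K(\pi)$, and

$$(\theta_s,s\theta_s)-(0,m)=(\theta_s,-\Sigma\theta_s)\in H(\pi).$$

Thus $\pi'=\pi(\cdot-m)$. ∎

**Lemma 4.3 (Non-Gaussian collisions).** For every $f\in\mathcal R_D$ there is a smooth positive family $(\pi_c)_{c\in\mathbb R}$ on $\mathbb R^D$ such that $\pi_0$ and $\pi_c$ collide at level $s$ if and only if $cf(s)\in\mathbb Z$. The corresponding $\theta$ is linear in $c$.

*Proof.* Put $\Sigma=\operatorname{diag}(v_1,\dots,v_D)$, $\ell=(1,\dots,1)$ and $m=(-w_i/v_i)_{i\le D}$. Then

$$\ell\cdot s(\Sigma+sI)^{-1}m=f(s)-f(0).$$

Let $\psi$ be a smooth positive function on $\mathbb R$ with least period $1$, and set

$$\pi_c(y)\ \propto\ \mathcal N(y;cm,\Sigma)\ \psi\big(\ell\cdot y+cf(0)\big).$$

We have

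$$U_{\theta,s\theta}\pi_0(y)\ \propto\ \mathcal N\big(y;(\Sigma+sI)\theta,\Sigma\big)\ \psi(\ell\cdot y-s\,\ell\cdot\theta).$$

Since $\log\psi$ is bounded, this can be proportional to $\pi_c$ only if $\theta=c(\Sigma+sI)^{-1}m$. For that $\theta$, the arguments of $\psi$ differ by $cf(s)$. Two proportional translates of $\psi$ have the same mean, so they are equal. This happens exactly when $cf(s)\in\mathbb Z$. ∎

Call the schedule *rigid in dimension $D$* if every target on $\mathbb R^D$ with additive sufficient features at all $T$ steps is a Gaussian location model.

**Theorem 4.4 (Gaussian rigidity).**

(i) **Connected contexts.** Let $\mathcal C$ be connected. Suppose that $D+1$ distinct steps each have a continuous $D$-dimensional sufficient feature near every context. Then the target is a Gaussian location model.

(ii) **Sharpness.** For any set of at most $D$ steps, there is a smooth target with $\mathcal C=\mathbb R$ that has linear additive sufficient features at those steps and is not a Gaussian location model.

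(iii) **Arbitrary contexts.** The schedule is rigid in dimension $D$ if and only if no nonconstant $f\in\mathcal R_D$ takes rational values at all of $s_1,\dots,s_T$. When rigidity fails, it fails for a target with two labels.

*Proof.* (i) Fix $c_0$, one of the $D+1$ steps with its feature $\phi$, and a small $\delta>0$. The map $\phi_0=\phi(c_0,\cdot)$ is injective, hence a homeomorphism of a neighborhood of $0$ onto an open set. For $c$ near $c_0$, the map $F_c=\phi_0^{-1}\circ\phi(c,\cdot)$ is therefore defined on the ball $|x|\le\delta$ and satisfies $|F_c(x)-x|\le\delta$ there. Brouwer's fixed-point theorem, applied to $x\mapsto x-F_c(x)$, gives a point of this ball with $\phi(c,x)=\phi(c_0,0)$.

Thus, for $c$ near $c_0$, the densities $\pi_{c_0}$ and $\pi_c$ collide at all $D+1$ levels, with each $\theta_s$ as small as we wish. Apply Lemma 4.2 with $\pi=\pi_{c_0}$. The differences $\beta(s)-\beta(s')$ are small elements of $\Gamma$, so they lie in $V$.

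For $\ell\in V^\perp$, the function $\ell\cdot\beta$ then takes one value at $D+1$ points. It has degree at most $D$, so it is constant. By Lemma 4.2(c), $\pi_c$ is a translate of $\pi_{c_0}$ by a vector in $K(\pi_{c_0})$.

Since $K(\pi)$ is invariant under translation of $\pi$, this relation between contexts is an equivalence relation. We have shown that its classes are open. By connectedness there is only one class.

(ii) Let $S$ be the set of levels of the given steps, and take

$$f(s)=\prod_{s'\in S}(s-s')\Big/\prod_{i=1}^D(s+i).$$

This is a nonconstant element of $\mathcal R_D$ that vanishes on $S$. In the family of Lemma 4.3, every $\pi_c$ collides with $\pi_0$ at each level in $S$. Lemma 2.4 gives the linear features $x+h_t\theta$. However, $\pi_0$ and $\pi_1$ do not collide at a level where $f(s)\notin\mathbb Z$. So the family is not a Gaussian location model.

(iii) Suppose such an $f$ exists. After clearing denominators, it is integer-valued at all $s_t$. The pair $\pi_0,\pi_1$ of Lemma 4.3 is then a counterexample, as in (ii).

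Suppose no such $f$ exists, and consider a target with additive features at all steps. Any $\pi_c$ collides with $\pi=\pi_{c_0}$ at every $s_t$, so Lemma 4.2 applies. If $\ell\cdot\Gamma\subset\mathbb Z$, then $\ell\cdot(\beta-\beta(s_1))$ belongs to $\mathcal R_D$ and is integer-valued at every $s_t$. It is therefore constant. These vectors $\ell$ span $V^\perp$, so Lemma 4.2(c) makes $\pi_c$ a translate of $\pi$ by a vector in $K(\pi)$. ∎

The criterion in (iii) can be evaluated for concrete schedules.

**Theorem 4.5 (Rigid schedules).**

(i) No schedule with $T\le2D+1$ is rigid. If $T\ge2D+2$, the schedule is rigid for Lebesgue-almost every $(h_1,\dots,h_T)$.

(ii) A schedule with rational noise levels is never rigid. For $D=1$, a schedule is rigid if and only if some four of its levels have an irrational cross-ratio.

(iii) Let $T\ge(D+1)^2$. The OU schedule is rigid if and only if

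$$\rho^2+\rho^{-2}\notin\mathbb Q\quad(D=1),\qquad\qquad\rho^4+\rho^{-4}\notin\mathbb Q\quad(D\ge2).$$

The proof is in Appendix A.4.

For connected contexts, rigidity also has a quantitative form.

**Corollary 4.6 (Cost of a non-Gaussian target).** Let $\mathcal C\subset\mathbb R^k$ be open and connected, and let Assumption 3.3 hold. Suppose the target is not a Gaussian location model. Then, at all but at most $D$ steps, every softmax model of dimension $D$ and complexity $\Lambda\ge1$ has $d_{\mathrm{KL},t}\ge\kappa_t\Lambda^{-2D}$, with $\kappa_t>0$.

*Proof.* If $n_t^*=D$, then $n_t$ is identically $D$. Proposition 3.4(i) then gives $D$-dimensional continuous sufficient features near every context. By Theorem 4.4(i), this happens at no more than $D$ steps. At the other steps, apply (3.4) with $d=D$ and $n\ge D+1$. ∎

## 5 Conclusion

Under Gaussian noising, feature sufficiency couples the steps of a diffusion model. Any two steps together save at most $k+\gamma$ of their input dimensions. With connected contexts and more than $D$ steps, the full compression seen in the example of [1] occurs only for Gaussian location models. With class labels there are further examples with additive features, and their existence is decided by the arithmetic of the noise levels.

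We leave three questions open: the least horizon in Theorem 4.5(iii) for $D\ge2$, the global obstructions to attaining the local dimension $n_t^*$, and the form of the dimension law for non-Gaussian forward kernels.

## A Technical proofs

### A.1 Proof of Proposition 2.5

Put $L=\log\pi$ and $H=H(\pi)$. For $g=(\alpha,\beta)\in H$, use (2.3) to define $\chi(g)$ by

$$L(y+\beta)-L(y)=\alpha\cdot y+\tfrac12\alpha\cdot\beta+\chi(g). \tag{A.1}$$

The map $\chi$ is continuous. Computing $L(y+\beta+\beta')-L(y)$ in the two possible orders gives

$$\alpha\cdot\beta'=\alpha'\cdot\beta\qquad(g,g'\in H). \tag{A.2}$$

The same computation then shows that $\chi$ is additive.

Let $W$ be the real span of $H$, and choose a basis $g_1,\dots,g_r\in H$ of $W$. For $n\in\mathbb Z^r$ write $\sum_in_ig_i=(\alpha_n,\beta_n)\in H$. Every point of $W$ lies within a fixed distance of one of these lattice points.

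**The span is a graph.** For $(\alpha,\beta)\in H$ and each coordinate vector $e_i$,

$$\alpha\cdot e_i=L(e_i+\beta)-L(e_i)-L(\beta)+L(0).$$

So $\alpha$ is bounded on any subset of $H$ on which $\beta$ is bounded. If $W$ contained $(\alpha,0)$ with $\alpha\ne0$, the lattice points near that line would contradict this. Hence $W=\{(-A_0\beta,\beta):\beta\in E\}$ for a subspace $E$ and a linear map $A_0:E\to\mathbb R^D$. By (A.2), the form $\beta'\cdot A_0\beta$ is symmetric on $E$.

**The form is positive definite.** The points $\beta_n$ form a lattice in $E$, so the translates of a small ball by these points are disjoint. Since $\pi$ is integrable, $\sum_n\pi(y+\beta_n)<\infty$ for some $y$. By (A.1) and the inequality of arithmetic and geometric means,

$$\pi(y+\beta_n)+\pi(y-\beta_n)\ge2\pi(y)\,e^{-\beta_n\cdot A_0\beta_n/2}.$$

Thus $\beta_n\cdot A_0\beta_n\to+\infty$ as $|n|\to\infty$.

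If the form took a negative value, it would be negative along a ray of lattice points. If it were positive semidefinite with a null line, it would be bounded on the infinitely many lattice points near that line. Both are impossible, so the form is positive definite.

**Extension.** In $E\oplus E^\perp$, let $A_{11}$ and $A_{21}$ be the two components of $A_0$. For large $\lambda$, the symmetric matrix

$$A=\begin{pmatrix}A_{11}&A_{21}^\top\\A_{21}&\lambda I\end{pmatrix}$$

is positive definite and extends $A_0$. Take $\Sigma=A^{-1}$, and let $\Gamma$ be the projection of $H$ to $E$. It is closed because the projection $W\to E$ is an isomorphism. Finally, (A.1) becomes (2.4). ∎

### A.2 Proof of Theorem 3.1(ii)

Let $a_t=\max(D+k-d_t,0)$ be the number of dimensions to be saved at step $t$. By (3.1), $a_t\le\min(D,k)$ and $a_t+a_u\le k+\gamma$ for $t\ne u$. Choose $t_*$ maximizing $a_t$, and put

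$$a=a_{t_*},\qquad a'=\max_{t\ne t_*}a_t,\qquad b=\min(\gamma,a').$$

Then $k':=k-(a+a'-b)\ge0$. It suffices to save $a$ dimensions at step $t_*$ and $a'$ at every other step, since features can be padded with zeros.

We build a product density. The first $\gamma$ base factors are standard Gaussians, and the others are proportional to $e^{-y^4}$. Multiply the last factor by $\exp(\sum_{j\le k'}\eta_j\psi_j(y))$, where the $\psi_j$ are linearly independent smooth functions of compact support. Then modify the first $a$ factors as follows.

- For $i\le b$, give the Gaussian factor a free mean $m_i$. By Lemma 2.4, its reverse kernel depends on $(m_i,x_i)$ only through $x_i+h_tm_i/(1+s_t)$.
- For $b<i\le a'$, apply $U_{\alpha_i,\beta_i}$ with two free parameters. These factors are non-Gaussian, since $b<a'$ forces $b=\gamma$. We have $(\alpha_i,\beta_i)=(\alpha_i,s_t\alpha_i)+(0,\beta_i-s_t\alpha_i)$. So the kernel depends on $(\alpha_i,\beta_i,x_i)$ only through $(x_i+h_t\alpha_i,\ \beta_i-s_t\alpha_i)$.
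- For $a'<i\le a$, apply $U_{\theta_i,s_{t_*}\theta_i}$ with one free parameter. At step $t_*$, the kernel depends on $(\theta_i,x_i)$ only through $x_i+h_{t_*}\theta_i$.

Normalize each factor. The number of context parameters is $b+2(a'-b)+(a-a')+k'=k$. Reverse kernels of a product are products. Keeping all remaining coordinates of $(c,x)$ therefore gives linear sufficient features with the required savings.

A non-Gaussian factor has log-density $\alpha y-(y-\beta)^4+\text{const}$ for large $y$. This determines $\beta$ and $\alpha$, and the full density then determines $\eta$. A modified Gaussian factor has mean $m_i$ or $(1+s_{t_*})\theta_i$. So the family is injective.

In a non-Gaussian coordinate, a nonzero shift produces a cubic term in (2.3). Hence $\Gamma=\mathbb R^\gamma\times\{0\}$, and the Gaussian rank is $\gamma$. ∎

### A.3 Proof of Theorem 3.5

Below, $C_1$ denotes a finite constant that may change from line to line and does not depend on the model or on $\varepsilon$.

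Choose $c_0$ with $n_t(c_0)=n$. Averaging over the cells of the grids converges strongly to the identity on $L^1$. For a fine enough grid, the cell integrals are therefore injective on the $n$-dimensional range of $dR(c_0,0)$. So we may take the $f_i$ in (3.3) to be indicators of cells, with $M$ a submersion at $(c_0,0)$. For part (ii), any such sequence of grids will do.

The pair $(C,X_t)$ has a positive continuous density. Hence the law of $M(C,X_t)$ dominates a positive multiple of Lebesgue measure on some ball $B\subset\mathbb R^n$.

**Proof of (i).** Almost surely, $M(C,X_t)$ lies in a locally Lipschitz image of $Z\subset\mathbb R^d$. If $d<n$, that image is Lebesgue-null, a contradiction.

**Proof of (ii).** The softmax map is $2$-Lipschitz from $\ell^\infty$ to $\ell^1$. Hence

$$\tilde M(z):=\Big(\int f_i(y)\,\tilde p(y\mid z)\,dy\Big)_{i\le n}$$

is $C_1\Lambda$-Lipschitz. Cover $[0,1]^d$ by cubes of side $\varepsilon/\Lambda$, where $\varepsilon\le1$. This shows that the $\varepsilon$-neighborhood of the image of $\tilde M$ has volume at most $C_1\Lambda^d\varepsilon^{n-d}$.

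Take $\varepsilon$ to be a small constant multiple of $\Lambda^{-d/(n-d)}$. The neighborhood then covers at most half of $B$. With probability bounded below independently of the model, $M(C,X_t)$ lies outside it. On that event the true and model kernels differ by at least $\varepsilon/\sqrt n$ in $L^1$. Pinsker's inequality gives (3.4).

**Proof of (iii).** Take $D=k=n$, $\pi_c=\mathcal N(c,I)$ and $C\sim\mathcal N(0,I)$. Then $n_t^*=n$ and $r_t=\mathcal N(W,vI)$, where $v>0$ and $W$ is linear in $(C,X_t)$. Both $W$ and $Y=X_{t-1}$ are centered Gaussian vectors. For small $\varepsilon$, put $b=C_0\sqrt{\log(1/\varepsilon)}$ with $C_0$ a large constant.

*The feature.* Split $[0,1]^d$ into $N^d$ equal cubes, where $N=\lceil(1+2b/\varepsilon)^{(n-d)/d}\rceil$. Assign to these cubes the points of a sup-norm $\varepsilon$-net of $[-b,b]^{n-d}$, using each point at least once. On the concentric half-size cube, define $G$ to be an affine bijection onto $[-b,b]^d\times\{\text{assigned point}\}$.

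Distinct half-size cubes are at least $1/(2N)$ apart, so $G$ is $C_1bN$-Lipschitz. Extend each coordinate with the same Lipschitz constant and clip, obtaining $G:[0,1]^d\to[-b,b]^n$.

Define $\phi$ by clipping $W$ to $[-b,b]^n$, rounding its last $n-d$ coordinates to the net, and inverting a corresponding affine piece. Gaussian tails give $\mathbb E|W-G(\phi)|^2\le C_1\varepsilon^2$.

*The mixture.* Use components $\mathcal N(\mu_j,vI/2)$ with $\mu_j\in\delta\mathbb Z^n\cap[-2b,2b]^n$, and logits

$$u_j(z)=\big(2\mu_j\cdot G(z)-|\mu_j|^2\big)/v .$$

These are $C_1b^2N$-Lipschitz. The weights are proportional to $\mathcal N(\mu_j;G(z),vI/2)$. As $\delta\to0$, Riemann sums and completion of the square give

$$\lim_{\delta\to0}\tilde p(y\mid z)\ \ge\ \mathcal N(y;G(z),vI)\ \omega\Big(\frac{y+G(z)}2\Big),$$

where $\omega(a)$ is the mass that $\mathcal N(a,vI/4)$ gives to $[-2b,2b]^n$.

We have $-\log\omega(a)\le C_1e^{-b^2/C_1}$ for $|a|_\infty\le b$, and $-\log\omega(a)\le C_1(1+|a|^2)$ for all $a$. Splitting according to whether $|Y|_\infty\le b$, we get

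$$\mathbb E\Big[-\log\omega\Big(\frac{Y+G(\phi)}2\Big)\Big]\le C_1\varepsilon^2 .$$

Also $|\log\tilde p(y\mid z)|\le C_1(1+b^2+|y|^2)$ uniformly in $\delta$. By dominated convergence, for small $\delta$,

$$d_{\mathrm{KL},t}\le\frac{\mathbb E|W-G(\phi)|^2}{2v}+C_1\varepsilon^2=O(\varepsilon^2).$$

The complexity $C_1b^2N$ equals $\varepsilon^{-(n-d)/d}$ up to a power of $\log(1/\varepsilon)$, which proves (iii). ∎

### A.4 Proof of Theorem 4.5

We apply the criterion of Theorem 4.4(iii).

**Proof of (i).** Let $T\le2D+1$. Consider the map $(w,v)\mapsto(f(s_t))_{t\le T}$ at a point where $v_1,\dots,v_D$ are distinct and $w_1,\dots,w_D$ are nonzero. The partial derivatives of $f$ in the parameters span the functions $1$, $(s+v_i)^{-1}$ and $(s+v_i)^{-2}$. This is the space

$$\Big\{P(s)\Big/\prod_i(s+v_i)^2:\ \deg P\le2D\Big\},$$

which interpolates any $2D+1$ values. So the map is a submersion. Some nearby nonconstant $f$ therefore has rational values at all $s_t$.

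Let $T\ge2D+2$. For almost every schedule, $s_*=s_{2D+2}$ is transcendental over $\mathbb F=\mathbb Q(s_1,\dots,s_{2D+1})$. Suppose $f\in\mathcal R_D$ is rational at every level. The $2D+1$ linear equations

$$P(s_t)=f(s_t)Q(s_t),\qquad t\le2D+1,$$

have a nonzero solution $P,Q\in\mathbb F[s]$ with degrees at most $D$. The numerator of $P-fQ$ has degree at most $2D$ and has $2D+1$ zeros, so $P=fQ$. In particular $Q\ne0$.

Now $s_*$ is a root of $P-f(s_*)Q\in\mathbb F[s]$. By transcendence this polynomial is zero, so $f$ is constant.

**Proof of (ii).** For rational levels take $f(s)=1/(1+s)$.

For the second claim, part (i) lets us assume $T\ge4$. A nonconstant element of $\mathcal R_1$ is a Möbius map and preserves cross-ratios. If it is rational at every level, all cross-ratios are rational. The converse follows from the next fact, applied to the points $1+s_t$.

> $(\ast)$ Let $X\subset[1,\infty)$ be a finite set of at least four points, all of whose cross-ratios are rational. Then some real Möbius map with its pole in $(0,1)$ is rational on $X$.

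To prove $(\ast)$, let $M_0$ be the Möbius map sending three points of $X$ to $0,1,\infty$. It maps $X$ into $\mathbb Q\cup\{\infty\}$. Choose a rational number $a\in M_0((0,1))$ and take $1/(M_0-a)$.

**Proof of (iii): the non-rigid cases.** Put $q=\rho^{-2}$, so that the points $1+s_t$ are $1,q,\dots,q^{T-1}$.

Suppose $y>1$ and $y+y^{-1}\in\mathbb Q$. Then $y$ is rational, or quadratic with conjugate $y^{-1}$. Cross-ratios of powers of $y$ are unchanged by $y\mapsto y^{-1}$, so they are rational. By $(\ast)$, there is a Möbius map $M$ with pole $x_0\in(0,1)$ that is rational at $1,y,\dots,y^{T-1}$.

If $q+q^{-1}\in\mathbb Q$, take $y=q$ and $f(s)=M(1+s)\in\mathcal R_1$.

If $q^2+q^{-2}\in\mathbb Q$, take $y=q^2$ and $f(s)=M((1+s)^2)$. This function is finite at infinity and has simple poles at $-1\pm\sqrt{x_0}<0$. It therefore belongs to $\mathcal R_D$ for every $D\ge2$.

**Proof of (iii): the rigid cases.** Suppose a nonconstant $f\in\mathcal R_D$ is rational at every level. Write $g(x)=f(x-1)=P(x)/Q(x)$ in lowest terms. Then $g$ has degree at most $D$, is finite at infinity, and has only real simple poles. Moreover $g(q^j)\in\mathbb Q$ for $0\le j<T$.

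Let $\tau$ be any field automorphism of $\mathbb C$, acting on polynomials through their coefficients. Put $p=\tau(q)$ and

$$F(x,y):=P(x)Q^\tau(y)-Q(x)P^\tau(y).$$

This polynomial is nonzero, because $P$ and $Q$ are linearly independent. Since $\tau$ fixes $g(q^j)$,

$$0=F(q^j,p^j)=\sum_{0\le i,i'\le D}F_{ii'}\,(q^ip^{i'})^j,\qquad 0\le j<T.$$

There are at most $(D+1)^2\le T$ distinct bases $q^ip^{i'}$. By the Vandermonde determinant, the coefficients belonging to each base sum to zero. This has two consequences:

- $F(q^j,p^j)=0$ for every $j\in\mathbb Z$.
- Two of the bases coincide, so $q^a=p^b$ for some integers $(a,b)\ne(0,0)$.

Neither $q$ nor $p$ is a root of unity, so $a$ and $b$ are both nonzero. Taking $j$ divisible by $b$ gives $F(x^b,x^a)=0$ for every power $x$ of $q$. Hence $g(x^b)=g^\tau(x^a)$ identically. Since $g$ and $g^\tau$ have the same positive degree, $|a|=|b|$. Therefore $p=\zeta q^{\epsilon}$ with $\epsilon=\pm1$ and $\zeta^b=1$.

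Taking $j\equiv0$ and $j\equiv1$ modulo $b$ now gives the identities

$$g(x)=g^\tau(x^\epsilon),\qquad g(x)=g^\tau(\zeta x^\epsilon).$$

Together they imply $g(\zeta^\epsilon x)=g(x)$.

If $g$ has a nonzero pole, then $\zeta=\pm1$, because all its poles are real. Otherwise $g(x)=w_0+w/x$ with $w\ne0$, and $\zeta=1$. If $D=1$, then $g$ is injective, and again $\zeta=1$.

So every automorphism of $\mathbb C$ fixes $q^2+q^{-2}$, and for $D=1$ it fixes $q+q^{-1}$. The only numbers fixed by all automorphisms of $\mathbb C$ are the rationals. Thus non-rigidity implies the stated rationality. ∎

## B Example: non-Gaussian targets under Ornstein–Uhlenbeck noising

Let $D=1$ and $\sigma^2=1-\rho^2$, and use the original coordinates of the OU chain. For $\pi_c=\mathcal N(c,1)$, Appendix B of [1] finds the sufficient feature

$$z=\rho x_t+\sigma^2\rho^{t-1}c. \tag{B.1}$$

### B.1 An interval of contexts

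Replace the Gaussian by $\pi_c=\mu(\cdot-c)$, where $\mu$ is any positive continuous non-Gaussian density. Then $k=1$ and $\gamma=0$, so Theorem 3.1 gives $d_t+d_u\ge3$. At most one step of the chain has a continuous scalar sufficient feature.

### B.2 Integer labels

Let $\rho^2=a/b$ with positive integers $a<b$, and put $N=b^{T-1}$. With $\psi$ as in Lemma 4.3, define

$$\pi_c(y)\ \propto\ e^{-(y-c)^2/2}\,\psi(Ny),\qquad c\in\mathbb Z.$$

Take $\theta=c/(1+s_t)=c\rho^{2(t-1)}$. Then $Ns_t\theta=Nc\,(1-\rho^{2(t-1)})$ is an integer for $t\le T$. Hence $\pi_c\propto U_{\theta,s_t\theta}\pi_0$.

Since $h_t=\sigma^2\rho^{-2t}$, Lemma 2.4 shows that

$$\rho^{-t}x_t+h_t\theta=\rho^{-t-1}\big(\rho x_t+\sigma^2\rho^{t-1}c\big)$$

is sufficient. This non-Gaussian target therefore has exactly the feature (B.1) at all $T$ steps.

The construction applies, for instance, to $\rho=0.99$ and any horizon. For $\rho=e^{-0.01}$, the number $\rho^2+\rho^{-2}$ is transcendental. By Theorem 4.5(iii), a target with additive sufficient features at the first four steps is then either independent of the label or Gaussian with a common variance.

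## References

[1] N. Ishtiaque, S. A. Haque, K. A. Alam and F. Jahara, *Universality of Gaussian-Mixture Reverse Kernels in Conditional Diffusion*, arXiv:2604.13470 (2026).

[2] B. O. Koopman, *On distributions admitting a sufficient statistic*, Trans. Amer. Math. Soc. **39**, 399–409 (1936).

[3] E. J. G. Pitman, *Sufficient statistics and intrinsic accuracy*, Proc. Cambridge Philos. Soc. **32**, 567–579 (1936).

[4] K. Oko, L. Lin, Y. Cai and S. Mei, *A Statistical Theory of Contrastive Pre-training and Multimodal Generative AI*, arXiv:2501.04641 (2025).

[5] R. Karczewski et al., *The Spacetime of Diffusion Models: An Information Geometry Perspective*, arXiv:2505.17517 (2025).

[6] E. W. Barankin and M. Katz, *Sufficient statistics of minimal dimension*, Sankhyā **21**, 217–246 (1959).

[7] T. S. Ferguson, *Location and scale parameters in exponential families of distributions*, Ann. Math. Statist. **33**, 986–1001 (1962).

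[8] M. Ferrante and W. J. Runggaldier, *On necessary conditions for the existence of finite-dimensional filters in discrete time*, Systems Control Lett. **14**, 63–69 (1990).

[9] A. G. Pakes and R. Khattree, *Length-biasing, characterizations of laws and the moment problem*, Austral. J. Statist. **34**, 307–322 (1992).

[10] G. Petrova and P. Wojtaszczyk, *Lipschitz widths*, Constr. Approx. **57**, 759–805 (2023).
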